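# A Simpler Analysis of the Average Repetition Probability in Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Text generation models often fall into loops. Fu, Lam, So, and Shi (2021) measure this tendency by the Average Repetition Probability (ARP), and their main theorem bounds the ARP of a Markov model by a nuclear norm divided by a smallest singular value. Their proof rests on von Neumann's trace inequality. In this paper, we prove the same theorem without any trace inequality: once the geometric series is summed, the bound takes one line and uses only the Cauchy–Schwarz inequality for vectors. We then prove both of its corollaries directly and sharpen one of them. Finally, we examine their concentration bound for general generation models. We give a short proof of that bound for transition matrices with no zero entry. For sparse matrices, we show that the printed bound is false and prove a corrected one.

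## 1 Introduction

The repetition problem is the tendency of a generation system to produce the same fragment again and again (Holtzman et al. 2020; Welleck et al. 2020). Fu et al. (2021) study it through the ARP, a weighted sum of the return probabilities of a Markov chain on words. Their main result, Theorem 1, is an upper bound on the ARP. Their explanation of sampling methods, their notion of high inflow words, and their rebalanced encoding all come from its two corollaries.

The original proof is short on the page, but its central step is von Neumann's inequality

$$\operatorname{tr}(XY)\le\sum_i\sigma_i(X)\sigma_i(Y).$$

This is a substantially harder result than the theorem it is used to prove. It pairs the ordered singular values of two matrices, and the next line of the proof discards that pairing.

To avoid this detour, we work with the linear equation $MS=B^2$ satisfied by the matrix $S$ whose trace is the ARP. In one suitable basis, this equation bounds each diagonal entry of $S$ separately. Adding these bounds gives the theorem with its original hypothesis and conclusion.

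We also treat the second theorem of Fu et al. (2021), which concerns randomly perturbed transition matrices. It cannot be proved in the generality printed, since we give a counterexample. Deleting one sparsity factor from its numerator makes it true, and one of its hypotheses then becomes unnecessary.

## 2 Theoretical Framework

We first fix notation, then bound the ARP of a Markov model, and finally consider perturbed models. Theorems and corollaries carry the numbers of their counterparts in Fu et al. (2021), from which both definitions below are taken.

### 2.1 Definitions

A matrix is **sub-stochastic** if its entries are nonnegative and each row sums to at most 1. Products of such matrices are again sub-stochastic. A Markov generation model on $n$ words is given by a sub-stochastic matrix $B\in\mathbb R^{n\times n}$. Word $j$ follows word $i$ with probability $B_{ij}$, and the sentence ends after word $i$ with probability $b_i=1-\sum_jB_{ij}$. The **sparsity** $\zeta$ is the fraction of entries of $B$ that are positive.

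**Definition 2.1** (Average Repetition Probability). The ARP of the model is

$$R=\sum_{k=1}^\infty\frac{\operatorname{tr}(B^{2k})}{(\zeta n)^k}.$$

We write $|x|$ for the Euclidean norm, $\|X\|_F$ for the Frobenius norm, and $\rho(X)$ for the spectral radius. The singular values of $X\in\mathbb R^{n\times n}$ are the square roots of the eigenvalues of $X^\top X$. In other words, they are the lengths $|Xv_i|$, where $v_1,\dots,v_n$ is an orthonormal eigenbasis of $X^\top X$. Their sum (the nuclear norm) and their minimum are therefore

$$\|X\|_*=\sum_{i=1}^n|Xv_i|,\qquad \sigma_n(X)=\min_{|x|=1}|Xx|.\tag{1}$$

Throughout, we abbreviate

$$c=\zeta n,\qquad C=B^2,\qquad M=cI-C,\qquad \sigma=\sigma_n(M).$$

### 2.2 Average Repetition Probability Upper Bounds

**Theorem 1** (Fu et al. 2021). *Whenever $\zeta n>\rho(B^2)$, the series for $R$ converges and*

$$R=\operatorname{tr}\big(B^2(\zeta nI-B^2)^{-1}\big)\le\frac{\|B^2\|_*}{\sigma_n(\zeta nI-B^2)}.$$

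Appendix A.1 contains the proof. The matrix $S=\sum_{k\ge1}(C/c)^k$ satisfies $MS=C$, and $M$ multiplies every length by at least $\sigma$. Hence $|Sv|\le|Cv|/\sigma$ for every $v$. We sum this over the basis that defines $\|C\|_*$.

The bound is attained. If $n\ge2$ and every entry of $B$ equals $\beta/n$ with $0<\beta\le1$, both sides equal $\beta^2/(n-\beta^2)$.

**Corollary 1.1.** *Under the hypothesis of Theorem 1, with $\mu_i=\frac1n\sum_jB_{ij}$,*

$$R\le\frac{\sum_{i,j}(B_{ij}-\mu_i)^2+\frac1n\sum_i(1-b_i)^2}{\sigma_n(\zeta nI-B^2)}.$$

Appendix A.2 contains the proof. This bound relates repetition to the variance of the next-word probabilities. The original version lacks the factor $1/n$ and multiplies the numerator by $\sqrt{\operatorname{rank}B^2}$. It follows from ours when $B^2\ne0$, and it reads $0\le0$ otherwise.

**Corollary 1.2.** *Under the hypothesis of Theorem 1, let*

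$$d=\min_i\Big\{\tfrac12\Big(\zeta n-\underbrace{\textstyle\sum_j(B^2)_{ij}}_{\text{outflow}}\Big)+\tfrac12\Big(\zeta n-\underbrace{\textstyle\sum_j(B^2)_{ji}}_{\text{inflow}}\Big)\Big\}.$$

*If $d>0$, then $R\le\|B^2\|_*/d$.*

Appendix A.3 contains the proof. Fu et al. (2021) assume that $M$ is diagonally dominant, which controls the sign of $d$ when imposed on both rows and columns. We assume $d>0$ directly, which covers every case in which the bound is meaningful.

### 2.3 Extension to General Generation Model

**Definition 2.2** (ARP for a General Generation Model). Let $B'_k=B+T_k$ be the matrix used at step $k$. The entries $(T_k)_{ij}$, over all $k,i,j$, are independent, with mean 0 and variance at most $\delta^2<1/n$. The ARP of this model is

$$R'=\sum_{r=1}^\infty\frac{\operatorname{tr}(B'_1B'_2\cdots B'_{2r})}{(\zeta n)^r}.$$

Assuming $\zeta n>4$ and $\sum_iB_{ij}^2<1$ for each $j$, Theorem 2 of Fu et al. (2021) asserts that, for all $a>0$,

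$$\Pr(|R-R'|\ge a)\le\frac{3\zeta n\delta^2}{a^2(\zeta n-4)(\zeta n-1)}.\tag{2}$$

Their derivation loses a factor $n$ when it sums a geometric series. It also adds the variances of correlated terms, such as $\operatorname{tr}(T_1B)$ and $\operatorname{tr}(T_1B^3)$. We prove the following replacement, which needs no condition on the columns of $B$.

**Theorem 2.** *If $\zeta n>4$, then the series for $R'$ converges almost surely and, for all $a>0$,*

$$\Pr(|R-R'|\ge a)\le\frac{3n\delta^2}{a^2(\zeta n-4)(\zeta n-1)}.$$

Appendix A.4 contains the proof. The bound is $\zeta n$ times smaller than the one obtained by restoring the lost factor $n$ in (2).

When $\zeta=1$, Theorem 2 gives exactly (2). This covers the strictest reading of the original model, in which every entry has variance exactly $\delta^2>0$ and every $B'_k$ is nonnegative. Indeed, a nonnegative variable with positive variance has positive mean, so $B$ then has no zero entry. If either requirement is relaxed, (2) fails.

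**Proposition 3.** *For every multiple $n>22500$ of 5, there is a model with $\zeta n=5$ and $\sum_iB_{ij}^2<1$ for each $j$ in which (2) fails for some $a>0$. One may require either that all $B'_k$ be sub-stochastic, or that all entries of all $T_k$ be identically distributed with variance exactly $\delta^2$.*

Appendix A.5 contains the proof. It also shows that, at $\zeta n=5$, the linear growth in $n$ in Theorem 2 is necessary.

## 3 Related Works

**Repetition.** The closest work is Fu et al. (2021). Li et al. (2023) and Vera Zúñiga (2026) examine its high inflow explanation empirically, and Chen and Wang (2026) study when a model can leave a loop that has already begun. We know of no later proof of Theorem 1 and no earlier correction of (2).

**Trace inequalities.** The inequality used in the original proof is due to von Neumann (1937). Its elementary proof by Mirsky (1975) takes singular value decompositions of both factors and then applies a rearrangement lemma for doubly stochastic matrices. Theorem 1 can also be deduced from the tracial Hölder inequality. Baumgartner (2011) gives a short proof of that inequality using the left and right singular vectors of both factors.

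The nearest relative of our argument is the textbook proof of the endpoint case $|\operatorname{tr}(XY)|\le\|X\|_*\sigma_1(Y)$. The idea of computing a trace in a basis of singular vectors comes from there, and we claim no new matrix inequality. That route factors $C$ by a polar or singular value decomposition, proves the endpoint inequality, and then identifies $\sigma_1(M^{-1})$ with $1/\sigma_n(M)$. Using $MS=C$ replaces these three steps by the single line (3) below. It needs no left singular vectors and no singular values of an inverse.

**Other tools.** The original Corollary 1.2 cites a singular value bound of Johnson (1989). We prove the case needed by the classical quadratic form argument behind such bounds (see also Johnson 1973). Computing moments of random matrix products through Kronecker powers goes back to Bellman (1954), and Huang et al. (2020) give general concentration results for such products. The fourth moment estimate in Appendix A.5 is the standard proof of the $L^1$ Khintchine inequality (Littlewood 1930).

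## 4 Conclusions

The main ARP bound follows from one linear equation and the Cauchy–Schwarz inequality. Its two corollaries have similarly direct proofs, and the variance bound needs no rank factor. The concentration bound holds as printed when $B$ has no zero entry. It is false for some sparse $B$, and it holds for all $B$ with $\zeta n>4$ once its right side is divided by $\zeta$.

# Appendix. Supplementary Material

## A.1 Proof of Theorem 1

As in the original proof, convergence rests on the standard fact that $X^N\to0$ when $\rho(X)<1$ (Horn and Johnson 2013, Theorem 5.6.12).

*Proof.* Since $c>\rho(C)$, the matrix $M$ is invertible, so $\sigma>0$. Moreover,

$$M\sum_{k=1}^N(C/c)^k=C-C(C/c)^N\longrightarrow C.$$

Thus $S=\sum_{k\ge1}(C/c)^k$ converges, $MS=C$, and $R=\operatorname{tr}S=\operatorname{tr}(CM^{-1})$.

Compute the trace in an orthonormal eigenbasis $v_1,\dots,v_n$ of $C^\top C$. By Cauchy–Schwarz and (1),

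$$\sigma R=\sum_i\sigma\,v_i^\top Sv_i\le\sum_i\sigma|Sv_i|\le\sum_i|MSv_i|=\sum_i|Cv_i|=\|C\|_*.\tag{3}$$

∎

## A.2 Proof of Corollary 1.1

*Proof.* Put $Y=M^{-1}B$, so that $R=\operatorname{tr}(YB)$. Applying Cauchy–Schwarz to the entries, and then (1) to each column of $Y$, gives

$$\sigma R\le\sigma\|Y\|_F\|B\|_F\le\|MY\|_F\|B\|_F=\|B\|_F^2.$$

Finally, $\sum_jB_{ij}^2=\sum_j(B_{ij}-\mu_i)^2+n\mu_i^2$ and $n\mu_i=1-b_i$ for each $i$. ∎

## A.3 Proof of Corollary 1.2

*Proof.* Let $|x|=1$. Since $C_{ij}\ge0$ and $x_ix_j\le\frac12(x_i^2+x_j^2)$,

$$|Mx|\ge x^\top Mx\ge\sum_ix_i^2\Big(c-\tfrac12\sum_jC_{ij}-\tfrac12\sum_jC_{ji}\Big)\ge d.$$

Hence $\sigma\ge d>0$, and the claim follows from (3). ∎

## A.4 Proof of Theorem 2

We bound the variance of a single trace and then sum the standard deviations.

**Lemma 1.** *The variable $X_m=\operatorname{tr}(B'_1\cdots B'_m)$ has mean $\operatorname{tr}(B^m)$ and variance at most $(2^m-1)n\delta^2$.*

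*Proof.* The mean follows from independence. With $e_1,\dots,e_n$ the standard basis, put

$$K=B\otimes B,\qquad u=\sum_ie_i\otimes e_i,\qquad D=\delta^2uu^\top.$$

Both $K$ and $D$ are sub-stochastic, the latter because $n\delta^2<1$.

The expectation $\mathbb E[(T_k)_{ij}(T_k)_{i'j'}]$ lies in $[0,\delta^2]$ if $(i,j)=(i',j')$ and vanishes otherwise. Hence $0\le\mathbb E[B'_k\otimes B'_k]\le K+D$ entrywise. Using $(\operatorname{tr}X)^2=\operatorname{tr}(X\otimes X)$ and the independence of the steps,

$$\operatorname{Var}X_m=\operatorname{tr}\Big(\prod_{k=1}^m\mathbb E[B'_k\otimes B'_k]\Big)-\operatorname{tr}(K^m)\le\operatorname{tr}\big((K+D)^m-K^m\big).$$

The last matrix expands into $2^m-1$ products, each containing a factor $D$. After a cyclic shift, each product has the form $DW$ with $W$ sub-stochastic. Its trace is $\delta^2u^\top Wu$, which is at most $n\delta^2$ because $u^\top Wu$ is a sum of entries from only $n$ rows of $W$. ∎

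*Proof of Theorem 2.* The series for $R$ converges because $0\le\operatorname{tr}(B^{2r})\le n$ and $c>4$. The sequence $\sqrt{4^r-1}$ starts at $\sqrt3$, and its successive ratios are at most $\sqrt5<5/2$. By Lemma 1,

$$\sum_{r\ge1}\frac{\sqrt{\operatorname{Var}X_{2r}}}{c^r}\le\sqrt{3n\delta^2}\sum_{r\ge1}\frac{(5/2)^{r-1}}{c^r}=\frac{\sqrt{3n\delta^2}}{c-5/2}.$$

So $R'-R=\sum_rc^{-r}(X_{2r}-\mathbb EX_{2r})$ converges absolutely in $L^2$, and hence also in $L^1$ and almost surely. The triangle inequality in $L^2$ gives

$$\mathbb E(R'-R)^2\le\frac{3n\delta^2}{(c-5/2)^2}\le\frac{3n\delta^2}{(c-4)(c-1)}.$$

Chebyshev's inequality completes the proof. ∎

## A.5 Proof of Proposition 3

*Proof.* Let $B$ be block diagonal, with $5\times5$ blocks whose entries all equal $1/10$. Then $c=5$ and $\sum_iB_{ij}^2=1/20$. Put $\delta=1/n$, and let the entries of the $T_k$ inside the blocks be independent and uniform on $\{-\delta,\delta\}$. Outside the blocks, make one of two choices:

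- Set all entries to 0. Then every $B'_k$ is sub-stochastic, since $\delta\le1/10$.
- Draw them independently and uniformly from $\{-\delta,\delta\}$ as well. Then all entries are identically distributed with variance $\delta^2$.

The rest of the proof applies to both choices. Suppose that $\kappa>0$ and that $\Pr(|R'-R|\ge a)\le\kappa\delta^2/a^2$ for all $a>0$. Then

$$\mathbb E|R'-R|\le\int_0^\infty\min\{1,\kappa\delta^2/a^2\}\,da=2\delta\sqrt\kappa.$$

Let $T$ be the part of $T_1$ inside the blocks. Write the sum of its entries as $\delta Z$, so that $Z$ is a sum of $5n$ independent signs. Every entry of $B^m$ inside the blocks equals $2^{-m}/5$. The $L^1$ convergence shown in A.4 lets us condition term by term:

$$\mathbb E[R'-R\mid T]=\sum_{r\ge1}5^{-r}\operatorname{tr}(TB^{2r-1})=\frac{2\delta Z}{5}\sum_{r\ge1}20^{-r}=\frac{2}{95}\,\delta Z.$$

We have $\mathbb EZ^2=5n$ and $\mathbb EZ^4\le3(5n)^2$. Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ then gives $\mathbb E|Z|\ge\sqrt{5n/3}$. By Jensen's inequality,

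$$2\delta\sqrt\kappa\ge\mathbb E|R'-R|\ge\frac{2}{95}\,\delta\,\mathbb E|Z|\ge\frac{\delta}{50}\sqrt{\frac{5n}{3}}.$$

Therefore $\kappa\ge n/6000$. Inequality (2) would allow $\kappa=15/4$, which is impossible for $n>22500$. ∎
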